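\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{assumption}[lemma]{Assumption}
\newcommand{\ind}[1]{\mathbb{I}_{\{#1\}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hcal}{\mathcal{H}}
\newcommand{\op}[1]{\mathsf{#1}}

\begin{document}
\title{\bf One Slot Short: Undecidability of Default in Blockchain Payment Clearing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Amini, Bichuch and Feinstein clear a network of debts on a blockchain whose miners maximize the fees of each block. When a block can hold all $E$ obligations, they characterize the outcome by a piecewise linear fixed point equation. We show that this capacity threshold is sharp. For every sufficiently large $E$ and every capacity from $2$ to $E-1$, it is undecidable whether a given bank defaults under given discrete bids with positive fees. No semialgebraic clearing equation exists at these capacities. For capacities from $2$ to $E-2$, a single zero-fee bid makes even nontrivial approximation of the terminal cash impossible. For every capacity of at least $2$, it is also undecidable whether clearing takes finitely many blocks. We assume divisible payments, pro-rata sharing at equal fees, and miners who leave no usable slot empty. The examples are exactly calibrated, and their bids are not claimed to be equilibria.
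\end{abstract}

\section{Introduction}

A model of payment clearing should tell us who defaults. The usual answer is a fixed point equation, which can be solved without following the payments one at a time. Amini, Bichuch and Feinstein~\cite{ABF} proposed a mechanism in which creditors bid fees and miners assemble payments into blocks of limited capacity $C^\#$. They obtained a fixed point equation when $C^\#$ is at least the number $E$ of obligations. In this paper we ask how far that hypothesis can be relaxed. We find that removing a single slot allows a finite network of ordinary debts to carry out an arbitrary computation.

The remainder of this introduction covers related work, our motivation and our contributions. Section~\ref{sec:setting} recalls the mechanism. Section~\ref{sec:main} states and proves the main theorem. Section~\ref{sec:implications} draws consequences for clearing and bidding, and Section~\ref{sec:conclusion} lists what remains open.

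\subsection{Literature Review}

The fixed point approach is due to Eisenberg and Noe~\cite{EN}, and seniority was added in~\cite{Els}. Cs\'oka and Herings~\cite{CH} show that a large class of decentralized processes with fixed bankruptcy rules reach the least clearing payments, whatever the order of moves. Clearing under priority-proportional rules takes polynomial time~\cite{BHH}. This covers the equation of~\cite{ABF}, since a bid can be viewed as two debts of equal rank, one to the creditor and one to the miners.

The lower bounds that we know concern decidable problems. Clearing with credit default swaps is PPAD-hard~\cite{SSB}, and several problems of scheduling debts with due dates are NP-complete~\cite{FKMST}. Closest to our work, Papp and Wattenhofer~\cite{PW} show that sequential defaults in networks with credit default swaps can take exponential time and can simulate Turing machines with a \emph{finite} tape. Our networks contain no contingent contracts, and a fixed number of banks provides unbounded memory.

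We reduce from the halting problem for counter machines~\cite{Min}. Storing unbounded data in the precision of a real number is a standard device for piecewise affine and hybrid systems~\cite{KCG,HKPV}. The race in Section~\ref{sec:small} uses the familiar sensitivity of list scheduling to the order of jobs~\cite{Gra}. Our contribution is to obtain the required operations from fee maximization alone, while every debt only decreases.

\subsection{Motivation}

It is easy to see that the equation of~\cite{ABF} can fail when $C^\#<E$. Let a bank with cash $1$ owe $1/4$ at fee $1/2$ to one creditor and $1$ at fee $1/4$ to another. With $C^\#=1$ the miner prefers the second obligation, and the senior creditor receives nothing. Such an example leaves room for a better equation that takes capacity into account. One would be valuable, because the blockchain can be infinite and the payoffs of the bidding game in~\cite{ABF} are defined by its limit. We rule out such a repair.

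\subsection{Primary contributions}

All results concern given discrete bids, under the conventions of Section~\ref{sec:setting}.
\begin{enumerate}
\item There is a constant $E_0$ such that default is undecidable for every fixed pair $E\ge E_0$ and $2\le C^\#<E$, even with all fees positive (Theorem~\ref{thm:main}). For $E\ge E_0$, this covers every capacity left out by~\cite[Proposition 4.7]{ABF} except $C^\#=1$.
\item In the same range, no semialgebraic condition characterizes default (Corollary~\ref{cor:equation}). If moreover $C^\#\le E-2$ and one zero fee is allowed, terminal cash cannot be approximated to within any fraction of total cash below $1/2$ (Corollary~\ref{cor:approx}). Both the constant and the zero fee are necessary.
\item For every $C^\#\ge2$, finiteness of the blockchain is undecidable, and the length of a finite blockchain has no computable bound (Corollary~\ref{cor:length}).
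\end{enumerate}

\section{Overview of Financial Setting}\label{sec:setting}

We use the model of~\cite[Section 4.1]{ABF} without collateral. Bank $i$ has initial cash $x_i\ge0$. An \emph{obligation} is a pair $e=(i,j)$ with $i\ne j$ and debt $L_e>0$. Its creditor bids by dividing $L_e$ among finitely many proportional fees in $[0,1]$. All data are rational, so the bids lie on a grid of the kind used in~\cite[Section 5]{ABF}. Unless stated otherwise, an obligation is bid entirely at one fee $f_e$.

Let $V_i$ be the current cash of bank $i$, and let $R_e$ be the unpaid part of $L_e$. The \emph{payable} obligations form the set $I=\{(i,j): R_{ij}>0,\ V_i>0\}$. Clearing stops if $I=\emptyset$. Otherwise the miner selects a block $J\subseteq I$ with $|J|\le C^\#$. Each debtor then pays as much as it can of its bids in $J$, in decreasing order of fee, and pro rata to the unpaid amounts at equal fees. A payment $p$ at fee $f$ reduces the debt by $p$, gives $fp$ to the miner, and gives $(1-f)p$ to the creditor for use in later blocks. The miner chooses $J$ to maximize the fees of the current block. This is Algorithm 4.3 of~\cite{ABF}.\footnote{The pro-rata weights printed in that algorithm contain a factor $1-f$, which its cash update then deducts again. We charge the fee once, as in the miners' optimization problem which the algorithm solves.}

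Enlarging $J$ never lowers the revenue. We may therefore adopt the following convention, which extends the choice $J=I$ made in~\cite{ABF} for large blocks.

\begin{assumption}\label{ass:full}
The miner selects a maximizer with $|J|=\min\{C^\#,|I|\}$. Any remaining ties are broken arbitrarily.
\end{assumption}

A resulting sequence of blocks is an \emph{execution}. The unpaid bids decrease and determine the cash accounts, so limits $R^\infty$ and $V^\infty$ exist. A bank \emph{defaults} if $R_e^\infty>0$ for one of its obligations. A \emph{sink} is a bank with no debts.

\begin{lemma}\label{lem:starve}
If all bids on $e=(i,j)$ have positive fees, then $R_e^\infty=0$ or $V_i^\infty=0$.
\end{lemma}
\begin{proof}
This is clear if clearing stops. Otherwise, let $f>0$ be the least fee on $e$. Each block earns at least $f\min\{V_i,R_e\}$, and the revenues sum to at most $\sum_k x_k$. Hence $\min\{V_i,R_e\}\to0$.
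\end{proof}

\section{Default Contagion under Limited Block Capacity}\label{sec:main}

A counter machine has finitely many states and finitely many nonnegative integer counters. In each non-halting state it either increments a counter and moves on, or branches on whether a counter is positive and decrements it if so. There is a counter machine for which the set $\hcal$ of inputs $m\ge1$ on which it halts is undecidable~\cite{Min}. Here the input is placed in one counter and the others start at zero. We fix such a machine.

\begin{theorem}\label{thm:main}
There is a constant $E_0$ with the following property. Let $E\ge E_0$ and $2\le C^\#<E$. From $m\ge1$ one can compute a network with $E$ obligations, discrete bids with positive fees, and a bank $\star$ such that, in every execution,
\[
\star\text{ defaults}\iff m\in\hcal .
\]
The graph and the fees do not depend on $m$. The cash and the bid amounts are affine functions of $\theta^m$ for a fixed $\theta\in(0,1)$.
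\end{theorem}

We first rewrite the machine as a program without jumps. We then implement such programs twice: for $C^\#=E-1$ in Section~\ref{sec:large}, and for small capacities in Section~\ref{sec:small}. In both cases a register is a cycle of debts, and its value is stored in a tiny excess of cash. The miner compares two registers when their payments compete for a slot.

\subsection{Register Programs}

A \emph{program} is a finite list of instructions, executed cyclically. One instruction is a \emph{step}, and one run through the list is a \emph{pass}. The program acts on finitely many registers $d$ with integer values $n_d$. One register, $z$, serves as a reference, and we write $y_d=n_d-n_z$. The instructions are
\[
\op{inc}(c):\ n_c\leftarrow n_c+1,\qquad\qquad
\op{test}(a,c):\ n_c\leftarrow n_c+\ind{n_a\le n_z}.
\]
In $\op{inc}$ any register is allowed. In $\op{test}$ we require $a,c\ne z$, and we allow $a=c$. Incrementing all registers except $c\neq z$ lowers $y_c$ by one. Thus any fixed integer vector can be added to $(y_d)_{d\ne z}$.

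\begin{lemma}\label{lem:program}
There is a program with registers $h$ and $g$ such that, after $p$ passes, the following are equivalent: the machine halts on $m$ within $p$ moves; $y_h>0$; $y_g\le0$. Initially one register has value $m$, and the others have fixed values in $\{0,1\}$.
\end{lemma}
\begin{proof}
A test followed by a decrement gives the operation $\op{sub}(a,c):y_c\leftarrow y_c-\ind{y_a>0}$. Take scratch registers $s,s'$ with $y_s=y_{s'}=0$. The operation $\op{add}(a,c):y_c\leftarrow y_c+\ind{y_a>0}$ is performed by
\[
\op{inc}(s'),\ \op{sub}(a,s'),\ \op{inc}(c),\ \op{sub}(s',c),\ \op{sub}(s',s').
\]
Use one register for each counter, and two registers $q,q'$ for each state $q$. Let $h$ be the halting state. At the start of a pass, $y_q$ is the indicator of the current state and $y_{q'}=0$. Initially $n_z=0$ and $y_g=1$.

If $q$ increments $c$ and moves to $q_1$, list $\op{add}(q,c),\op{add}(q,q_1')$. If $q$ decrements a positive $c$ and moves to $q_1$, and otherwise moves to $q_0$, list
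\[
\op{add}(q,s),\ \op{add}(c,s),\ \op{sub}(s,s),\ \op{sub}(s,c),\ \op{add}(s,q_1'),\ \op{add}(q,q_0'),\ \op{sub}(s,q_0'),\ \op{sub}(s,s).
\]
The first three operations set $y_s=\ind{y_q>0,\,y_c>0}$. The others perform the move and reset $s$. For the halting state, list $\op{add}(h,h')$. After all of these, list $\op{sub}(q,q),\op{add}(q',q),\op{sub}(q',q')$ for every $q$, and finally $\op{sub}(h,g)$. One pass then simulates one move, and $y_g$ decreases exactly when the state reached is $h$.
\end{proof}

Number the registers, including $z$, as $1,\dots,N$.

\subsection{Blocks One Slot Short}\label{sec:large}

Append a final instruction $\op{alarm}$ to the program. It will inspect $g$ and change no register. Let $M$ be the number of instructions, and put
\[
\gamma=\tfrac1{10},\qquad \lambda=\tfrac1{1000M},\qquad r=\gamma\lambda,\qquad P=N+5,\qquad T=2N+9 .
\]
After $\tau$ blocks, we measure money in \emph{units} of $\gamma^\tau$. Cash left unspent therefore grows by a factor $10$ per block. An obligation has \emph{gain} $\rho$ if its fee is $1-\gamma\rho$, so that paying $v$ units delivers $\rho v$ units for the next block.

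Until the machine halts, all obligations will be payable in every block. Since $C^\#=E-1$, the miner \emph{skips} exactly one. It is one of least \emph{cost}, meaning the revenue lost by omitting it.

\begin{lemma}\label{lem:source}
Let $p:\mathbb Z\to[0.9,3.1]$ be rational-valued with period $MT$, and let $k\ge1$. There is a subnetwork with $2MT+k$ obligations, called a \emph{source}, with the following properties. As long as none of its obligations is skipped, each is payable and has cost above $20$, and a prescribed bank receives $p(\tau)$ units at each time $\tau\ge1$. In every execution the source delivers at most $\sum_{\tau\ge1}\gamma^\tau p(\tau)$ in total.
\end{lemma}
\begin{proof}
Take a cycle of banks $i=0,\dots,MT-1$, and a path of relay banks $i=1,\dots,k$ leading to the prescribed bank. In both, plan for bank $i$ to hold $v_i(\tau)=100p(\tau+k+1-i)$ units at time $\tau$, and give it initial cash $v_i(0)$. Each relay owes $1000$ with gain $1$, except that the last has gain $1/100$. Bank $i$ of the cycle has two obligations, each of size $\frac12\sum_{\tau\ge0}\gamma^\tau v_i(\tau)$ and gain $2$. One goes to its successor. The other goes to the first relay if $i=0$, and to a sink otherwise.

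By induction, a bank of the cycle pays half of its cash on each obligation, and the plan is followed. At time $\tau$, each of its debts equals $\frac12\sum_{s\ge0}\gamma^s v_i(\tau+s)\le\frac12v_i(\tau)+18$ units. Skipping one of them leaves at least $45-18$ units unspent at fee $4/5$, which costs more than $20$. Skipping a relay costs at least $81$. Finally, the debt to the first relay equals the total planned payment on it, which gives the last claim.
\end{proof}

\paragraph{The sentinel.}
A bank $Q$ starts with cash $45$ and receives $45$ units at each later time, from a source with $p\equiv3$ whose last gain is changed to $15/100$. It owes $25$ at fee $1/2$ to $\star$. It also has one obligation to a sink, bid as $25$ at fee $1/2$ and $100$ at fee $3/8$. Bank $\star$ starts with $112.5$ and owes $62.5$ at fee $1/2$ to each of two sinks.

While none of these obligations is skipped, $Q$ pays $22.5$ units on each of its bids at fee $1/2$. The two cash accounts and the four unpaid bids at fee $1/2$ are then constant in units. Skipping $(Q,\star)$ moves $20$ units from fee $1/2$ to fee $3/8$, and so costs exactly $5/2$. Each of the other three obligations has cost at least $10$.

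\paragraph{Working banks.}
Every \emph{working bank} has its own source and a single obligation, of size $1000$. We say that the bank is skipped when this obligation is. There are three kinds.
\begin{itemize}
\item Each register consists of two banks that owe each other with gain $\lambda$. One is its \emph{home}.
\item For each instruction and each register there is a \emph{feeder}. It owes one of the two banks of that register, with a gain $\rho\in[0,\lambda]$. The creditor and the gain are chosen in Lemma~\ref{lem:calibrate}.
\item \emph{Dummies} owe a sink with gain $0$. All dummies mentioned below are distinct.
\end{itemize}

A step takes $T$ blocks, numbered $j=0,\dots,T-1$. Time $j$ is the moment before block $j$. Let $u_d(j)$ be the home of register $d$ for even $j$ and its other bank for odd $j$. Let $v_d(j)$ be the remaining bank. We call $u_d$ and $v_d$ the \emph{seats} of $d$. Cash that is paid keeps its seat and is multiplied by $\lambda$. Cash that is skipped changes seat and is multiplied by $10=\lambda/r$. Since $T$ is odd, the home is seat $u_d$ at time $0$ and seat $v_d$ at time $T$.

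Each working bank $w$ has a \emph{level} $\ell_w(j)\in\{1,2,3\}$ in each block. For $\op{test}(a,c)$, define distinct banks $w_0,\dots,w_P$ as follows. Put $w_0=u_a(0)$. If $c\ne a$, put $w_1=u_c(1)$. For $1\le d\le N$, let $w_{3+d}$ be this instruction's feeder for register $d$. The remaining $w_j$ are dummies. The table gives all levels other than $3$, together with two sequences of skips, which we call \emph{tracks}.
\begin{center}
\begin{tabular}{lllll}
\toprule
block $j$ & level 1 & level 2 & early track skips & late track skips\\
\midrule
$0$ & $w_0,\ u_z(0)$ & & $w_0$ & $u_z(0)$\\
$1,\dots,P$ & $w_{j-1}$ & $w_j$ & $w_j$ & $w_{j-1}$\\
$P+1$ & $v_c(j)$ & & $v_c(j)$ & $v_c(j)$\\
$P+2$ & a dummy & & that dummy & that dummy\\
$P+2+d$, $1\le d\le N$ & $u_d(j)$ & & $u_d(j)$ & $u_d(j)$\\
$T-1$ & a dummy & & that dummy & that dummy\\
\bottomrule
\end{tabular}
\end{center}
For $\op{inc}(c)$, take $a=c$ and give level $1$ in block $0$ to $w_0$ alone. Only the early track is used. For $\op{alarm}$, take $a=c=g$ and raise the level of $w_1$ in block $1$ to $3$. Only the late track is used.

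The source of $w$ delivers $\ell_w(j)-\sum_{w'}\rho_{w'}\ell_{w'}(j-1)$ at time $j$, where the sum is over the feeders $w'$ that owe $w$. Time $T$ is identified with time $0$ of the next step. Thus a register bank $w$ with partner $\bar w$ satisfies
\begin{equation}\label{eq:rec}
V_w(j+1)=\ell_w(j+1)+\phi_w(j+1)+\lambda V_{\bar w}(j)\ind{\bar w\text{ not skipped}}+10V_w(j)\ind{w\text{ skipped}},
\end{equation}
where $\phi_w$ is the effect of a skipped feeder. If the feeder $w_t$ owes $w$ with gain $\rho$, then at times $t+1,t+2,t+3$,
\begin{equation}\label{eq:phi}
\phi_w=(-2\rho,\,20\rho,\,0)\ \text{ on the early track},\qquad \phi_w=(0,\,-\rho,\,10\rho)\ \text{ on the late track}.
\end{equation}
Otherwise $\phi_w=0$. Feeders and dummies satisfy~\eqref{eq:rec} without its two middle terms.

Each track skips only banks of level $1$ or $2$, and never the same bank twice in a row. Since $20\rho+25\lambda<0.05$, the following property is preserved along either track.
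\begin{quote}
$(*)$ A working bank holds between $10$ and $25$ units if it was skipped in the preceding block. Otherwise its cash is within $0.05$ of its level.
\end{quote}

The two tracks leave different amounts in the registers, and this difference would swamp the stored values. The feeders cancel it exactly.

\begin{lemma}\label{lem:calibrate}
The feeders of a test can be given creditors and rational gains in $[0,\lambda]$ with the following property. If every register bank starts the step with exactly its level, then~\eqref{eq:rec} gives the same cash at time $T$ on both tracks.
\end{lemma}
\begin{proof}
Fix a register $d$. After time $P+1$, the tracks make the same skips and $\phi=0$. If $d\ne c$, the cash then in seat $u_d$ is skipped once more, and the cash in seat $v_d$ is not skipped again. If $d=c$, they are skipped once and twice, respectively. All of this cash ends in seat $v_d$. Hence the state at time $T$ depends on the state at time $P+1$ only through a linear form, which gives weight $1/r$ to one seat and weight $1$ to the other. Let $\Delta$ be the early value of this form minus its late value. We need $\Delta=0$.

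First let the feeder have gain $0$. At time $3$ the tracks differ by at most $25$ in each seat, and no register bank is skipped in blocks $3,\dots,P$. Therefore
\[
|\Delta|\le25\lambda^{P-2}(1+1/r)\le500\lambda^{P-3}.
\]
Now give the feeder $w_t$, where $t=3+d\le P-2$, the gain $\rho$. By~\eqref{eq:phi}, this adds
\[
\rho\lambda^{P-t-2}\bigl[21\lambda\omega-(10+2\lambda^2)\omega'\bigr]
\]
to $\Delta$. Here $\omega$ is the weight of its creditor's seat at time $t+2$, and $\omega'$ is the other weight. The two choices of creditor give $(\omega,\omega')=(1/r,1)$ and $(1,1/r)$. The bracket exceeds $199$ in the first case and is below $-199$ in the second. So one choice gives $\Delta=0$ with a rational $\rho$ satisfying $0\le\rho\le3\lambda^{t-1}\le\lambda$.
\end{proof}

The feeders of the other instructions get gain $0$. For every instruction, the run that starts exactly at the levels now leaves each register bank $w$ with $\ell_w(T)+b_w$, where $|b_w|\le0.05$ and $b_w$ does not depend on the track. We subtract $b_w$ from the delivery to $w$ at time $T$. That run then ends exactly at the levels of the next step. All deliveries lie in $[0.9,3.1]$ and have period $MT$, so Lemma~\ref{lem:source} supplies them.

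Initially each working bank holds its level, and the home of $d$ holds an additional \emph{excess} $\eps_d$, where
\begin{equation}\label{eq:code}
\eps_d=\kappa r^{-2n_d}\quad(d\ne z),\qquad \eps_z=2\kappa r^{-2n_z},
\end{equation}
and $\kappa=r^{2m}/100$. Every excess is at most $1/100$.

\begin{proposition}\label{prop:large}
With $C^\#=E-1$, bank $\star$ defaults in this network if and only if $m\in\hcal$.
\end{proposition}
\begin{proof}
Suppose that a step starts with $(*)$ in force and with the sources and the sentinel on plan. Suppose also that the register banks hold their levels, plus excesses of at most $1/100$ at the homes that satisfy~\eqref{eq:code} for some $\kappa>0$.

The cost of skipping a working bank is its cash times its fee, and this fee is at least $1-10^{-4}$. By $(*)$, the miner skips a bank of level $1$ that was not just skipped, if there is one. Failing that, it skips such a bank of level $2$. Failing that too, it skips $(Q,\star)$.

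In block $0$ of a test, the two candidates cost $(1-r)(1+\eps_a)$ and $(1-r)(1+\eps_z)$. These differ, and the first is smaller exactly when $n_a\le n_z$. By the rule above, the miner follows the early track in that case and the late track otherwise. For $\op{inc}$ it follows the early track. For $\op{alarm}$ it follows the late track if $n_g>n_z$, and otherwise it skips $(Q,\star)$ in block $1$.

Since~\eqref{eq:rec} is affine, we can follow the excesses separately from the calibrated run. On the early track, the excess of $c$ is skipped three times: in block $0$ or $1$, in block $P+1$, and in block $P+2+c$. In every other case the excess of a register $d$ is skipped once, in block $0$ or in block $P+2+d$. Indeed, any register skipped by the late track in blocks $1$, $2$ and $P+1$ is skipped in seat $v$ while its excess is in seat $u$. Every excess ends at its home, multiplied by $\lambda^T/r$, with a further factor $r^{-2}$ for $c$ on the early track. As $\lambda^Tr^{-3}<1$, our hypotheses hold again, with the instruction executed and $\kappa$ replaced by $\kappa\lambda^T/r$.

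By Lemma~\ref{lem:program}, the obligation $(Q,\star)$ is skipped at some time if and only if $m\in\hcal$. If it is never skipped, the debts of $\star$ are constant in units and so tend to zero. When it is first skipped, $Q$ spends all of its cash and still owes $25$ units to $\star$. By Lemma~\ref{lem:source}, its receipts from that block on are at most $45(\gamma+\gamma^2+\cdots)=5$ of the same units. So $(Q,\star)$ is never paid in full. Bank $\star$ needs full payment to meet its debts of $125=112.5+25/2$, and therefore defaults.
\end{proof}

\subsection{Small Blocks}\label{sec:small}

The preceding network needs a large, though fixed, capacity. We now allow any $C^\#\ge2$. The computation will use two slots, and the other slots will be kept occupied.

In this construction $\op{test}(a,c)$ has a side effect: it also adds $1$ to $n_a$, $1$ to $n_z$ and $2$ to $n_c$. The instruction $\op{alarm}$ adds $1$ to $n_h$ and to $n_z$, and it \emph{rings} if $n_h>n_z$. The side effects are fixed vectors, and we cancel their effect on $y$ by inserting increments. The network below has $N+3$ designated cycles, or $N+4$ if $C^\#\ge3$. We append one alarm for each of them to the program of Lemma~\ref{lem:program}. Let $M\ge10$ be the resulting number of instructions, and put
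\[
\delta=\tfrac1{100},\qquad\eta=\tfrac1{1000N},\qquad\xi=2^{-M}.
\]
During step $t=0,1,\dots$, money is now measured in units of $2^{-t}$. Initial cash is zero unless specified.

\paragraph{Registers, clocks and padding.}
A register $d\ne z$ is a cycle of two banks. Starting from its home, the fees are $\delta$ and $49/99$. Register $z$ is a cycle of four banks with fees $\delta,\ 1/5,\ 1/5,\ 167/792$. In both cases one \emph{lap} halves the cash. The home of $d$ starts with $1+\eps_d$, where
\begin{equation}\label{eq:code2}
\eps_d=\tfrac1{10}2^{-n_d}\quad(d\ne z),\qquad\eps_z=\tfrac3{40}2^{-n_z}.
\end{equation}
Thus $\eps_a>\eps_z$ if $n_a\le n_z$, and $\eps_a<\eps_z$ otherwise.

There are two \emph{clocks}. Each is a cycle of two banks with fee $\eta$, one of which starts with $1.2\delta/\eta$. If $C^\#\ge3$, there is also a \emph{padding} cycle of $C^\#-1$ banks with fee $\eta/4$. All but one of them start with $1000/\eta$.

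\paragraph{Modules.}
Each instruction $k=0,\dots,M-1$ has a module. We describe its banks by the cash they are planned to hold. An amount in brackets is delivered to the bank at the end of the path. A test or an alarm has a \emph{spine} and three side paths:
\begin{align*}
\text{spine}&:\ 100\to90\to80\to70\to60\to50+0.6\delta\to[50],\\
A&:\ \tfrac{14}3+1.8\delta\to\tfrac{14}3\to\tfrac{11}3\to\tfrac83\to[\tfrac53],\\
B&:\ \tfrac{13}3+1.5\delta\to\tfrac{13}3\to\tfrac{10}3\to\tfrac73\to[\tfrac43],\\
W&:\ 3\to2\to[1].
\end{align*}
The first five banks of the spine are \emph{splitters}, each with a second obligation. In order, these obligations deliver $1$ to the home of $a$, $1$ to the home of $z$, and the starting amounts of $A$, $B$ and $W$. For an alarm we take $a=h$. Path $W$ ends at a sink. For a test, $A$ and $B$ end at the home of $c$. The module of $\op{inc}(c)$ is just the spine $100\to50+0.6\delta\to[50]$, whose one splitter delivers $1$ to the home of $c$.

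The bank holding $50+0.6\delta$ is the \emph{gate}. It pays the first bank of the next module, so the spines form one more cycle. The first bank of module $0$ starts with $100$.

Each of these banks has the same fee on all of its obligations, namely one minus the ratio of what it delivers to what it holds. This determines the planned gross payment $p_e$, in units, on each obligation. In module $k$ we set
\begin{equation}\label{eq:size}
L_e=p_e\,2^{-k}/(1-\xi).
\end{equation}
If earlier passes followed the plan, then $R_e=p_e/(1-\xi)$ units whenever this module's step begins.

\paragraph{Detectors.}
In an alarm module, $A$ and $B$ end at a \emph{detector} bank. It owes $\star$ and another bank $\star'$ at fee $1/2$. These two debts are given by~\eqref{eq:size} with $p_e=5/3$ and $p_e=4/3$, respectively. It also owes $10$ at fee $1/2-\delta/4$ to its own \emph{fuse} bank. The fuse owes $10$ at fee $\delta\xi/2$ to one \emph{marked} bank on the cycle assigned to this alarm. Bank $\star'$ owes $\star$, and $\star$ owes a sink, both at fee $1/2$.

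It remains to size the debts of $\star$, $\star'$, the registers, the clocks and the padding. We require each such bank $i$ to be \emph{balanced}: its total debt equals $x_i+\sum_e(1-f_e)L_e$, where the sum is over its claims on banks other than fuses. Every cycle loses a positive fraction to fees, so these linear equations have a unique solution, which is positive and rational. By~\eqref{eq:size}, the banks of the spines and side paths are balanced too. At all times, a balanced bank satisfies
\begin{equation}\label{eq:balance}
\sum_jR_{ij}-V_i=\sum_{j\text{ not a fuse}}(1-f_{ji})R_{ji}-Y_i,
\end{equation}
where $Y_i$ is the total it has received from fuses. In particular, its debts are at least its cash until a fuse pays.

\begin{lemma}\label{lem:step}
Consider any execution, up to the end of the first pass in which an alarm rings, if there is one. Each step takes at most $2/\eta$ blocks and executes its instruction in the encoding~\eqref{eq:code2}. A detector pays its fuse exactly when its alarm rings. Otherwise it makes its two planned payments, which are passed on to the sink. No fuse pays.
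\end{lemma}
\begin{proof}
The \emph{first offer} of a bank is the largest revenue it can yield with one slot. Its \emph{second offer} is the additional revenue available with two. The second is at most the first, and a third slot adds nothing in the states below. Revenue is additive over debtors, so the miner accepts the $C^\#$ largest offers.

We use induction on $t$. The hypothesis is that step $t$ starts as follows: the first bank of its module holds $100$; the home of each $d$ holds $1+\eps_d$; each clock offers between $1.2\delta(1-\eta)^2$ and $1.2\delta$; and all other cash is in the padding, the sinks or the fuses.

During the first $2/\eta$ blocks of the step, the padding makes $C^\#-2$ offers of at least $250\cdot2^t(1-\eta/4)^{2(t+1)/\eta}\ge125$ units each. No other offer exceeds $100$. So the padding moves in every block and leaves two slots. A fuse filled during the current pass offers at most $2\cdot2^{M-1}\delta\xi/2=\delta/2$. The two clock offers stay within a factor $1-\eta$ of each other, because a strictly smaller offer is accepted only with the larger one. For the first $18$ blocks both exceed $1.1\delta$, and hence exceed the offer of any home holding $1+\eps_d$.

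\emph{Splitting.} A splitter has cash $V\le100$, a fee of at least $1/20$, and planned payments $p_1\ge p_2\ge1$ with $p_1+p_2=V$. Since
\[
V-\frac{p_1}{1-\xi}=\frac{p_2-\xi V}{1-\xi}\ge0.9,
\]
both of its offers are at least $0.045$. All competing offers are at most $2.1\delta=0.021$. So each splitter in turn takes both slots, and the pro-rata rule gives exactly the planned payments. For $\op{inc}(c)$, the home of $c$ now holds $2+\eps_c$. One lap leaves $1+\eps_c/2$, as required.

\emph{The race.} In a test or an alarm, the offers after splitting are $1$ from $W$, then $(2+\eps_a)\delta$ and $(2+\eps_z)\delta$ from the two homes, then $1.8\delta$ from $A$ and $1.5\delta$ from $B$. After its first payment, a lap or a side path offers at least $0.1$ until it is complete. No home offers more than $4.1\delta$. For a test, the two slots are therefore used as follows.
\begin{center}
\begin{tabular}{lcccccc}
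\toprule
blocks after splitting & 1--2 & 3--4 & 5--6 & 7--8 & 9--10 & 11--12\\
\midrule
$n_a\le n_z$ & $W,a$ & $z,A$ & $z,A$ & $c,B$ & $c,B$ & $c$, clock\\
$n_a>n_z$ & $W,z$ & $a,z$ & $A,B$ & $A,B$ & $c$, clock & $c$, clock\\
\bottomrule
\end{tabular}
\end{center}
The excesses of $a$ and $z$ are halved before $A$ or $B$ arrives. Let $\eps$ be the excess of $c$ after this. In the first row, $A$ arrives two laps before $B$, and the cash at the home of $c$ evolves as
\[
\tfrac83+\eps\ \to\ \tfrac43+\tfrac\eps2\ \to\ \bigl(\tfrac23+\tfrac\eps4\bigr)+\tfrac43\ \to\ 1+\tfrac\eps8 .
\]
Each of these laps outbids the clocks, because $4/3>1.2$. In the second row they arrive together, and $4+\eps\to2+\eps/2\to1+\eps/4$. So $n_c$ increases by $2+\ind{n_a\le n_z}$, as required.

In an alarm, $A$ and $B$ arrive at the same times, but at the detector. Consider the first row. When the detector holds $5/3$, its unique best obligation is the one to $\star$. When it later holds $4/3$, only $\frac53\xi/(1-\xi)$ of that debt remains, and its unique best obligation is the one to $\star'$. Both times its second offer is zero. These payments occur in blocks $7$ and $11$. They reach the sink in blocks $8$ and $13$, since the offers on the way are at least $1/6$.

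In the second row the detector holds $3$. The obligation to the fuse alone yields $3/2-3\delta/4$, and either of the others alone yields less than $1$. Two or three slots yield $3/2$. The second offer is thus $3\delta/4$, which loses to the clocks. So the detector gets one slot and pays everything to the fuse.

\emph{Rescaling.} At most $18$ blocks have elapsed. The gate offers $0.6\delta$. A register offers more than $\delta$ until it has completed one more lap, and at most $0.55\delta$ afterwards. Until the gate pays, all accepted offers are at least $0.6\delta$. Hence finished registers and fuses wait, and the clock offers remain at least $0.6\delta(1-\eta)>0.55\delta$.

Once both clocks offer at most $\delta$, every block advances an unfinished register, if there is one. All registers therefore finish within $4N$ further blocks. During these blocks the clocks offer at least $(1-\eta)^{4N+2}\delta>0.6\delta$, so the gate waits. The clocks then run until the gate pays, which requires the smaller clock offer to be at most $0.6\delta$. The other slot of that block goes to the larger clock, and the step ends.

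Both clocks now offer between $0.6\delta(1-\eta)^2$ and $0.6\delta$. Halving the unit gives the hypothesis for step $t+1$. At most $1/\eta$ rescaling blocks serve both clocks, so the step has taken at most $18+4N+1+1/\eta\le2/\eta$ blocks.
\end{proof}

\begin{proposition}\label{prop:small}
Let $C^\#\ge2$, and consider any execution of this network. If $m\notin\hcal$, the blockchain is infinite and $\star$ does not default. If $m\in\hcal$, the blockchain is finite and $\star$ defaults.
\end{proposition}
\begin{proof}
If $m\notin\hcal$, then Lemma~\ref{lem:step} applies to every step. By~\eqref{eq:size} and balance, all debts to and from $\star$ are paid in the limit.

Let $m\in\hcal$. All alarms ring in the same pass, so every fuse receives cash. The total receipts of a detector never exceed its debts to $\star$ and $\star'$, and it has now spent part of them elsewhere. So one of these debts is not paid in full. As $\star'$ and $\star$ are balanced, $\star$ defaults.

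To prove finiteness, let $\mathcal K$ consist of the banks on the designated cycles and the side paths. Their debtors are fuses or members of $\mathcal K$. For $i\in\mathcal K$, Lemma~\ref{lem:starve} shows that $\sum_jR^\infty_{ij}=0$ or $V_i^\infty=0$. In both cases, using~\eqref{eq:balance} in the second,
\[
\sum_jR_{ij}^\infty\le\sum_{j\in\mathcal K}(1-f_{ji})R_{ji}^\infty .
\]
Sum over $i\in\mathcal K$. All fees are positive, so every debt of a bank in $\mathcal K$ is paid in the limit. Then~\eqref{eq:balance} gives $V_i^\infty=Y_i^\infty$. A fuse receives less than $4$ and owes $10$, so it passes on all of its cash by Lemma~\ref{lem:starve}. Thus $V_i^\infty>0$ at every marked bank.

The cash of a marked bank therefore eventually exceeds its remaining debts. From then on, each of its payments extinguishes an obligation, so it pays only finitely often. Deleting the marked banks leaves an acyclic graph. A bank that receives finitely many payments also makes finitely many: after its last receipt, each block in which it pays extinguishes an obligation or empties its account. By induction along the acyclic graph, there are finitely many payments. Every block contains one.
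\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that the network of Section~\ref{sec:large} has $C_0+1$ obligations when every source has one relay. By adding relays, Proposition~\ref{prop:large} covers each capacity $C^\#\ge C_0$ with exactly $C^\#+1$ obligations. Proposition~\ref{prop:small} covers the finitely many capacities $2\le C^\#<C_0$. Let $E_0$ exceed the number of obligations in each of the latter networks. To reach exactly $E$ obligations, add debts of new banks that have no cash and no claims. These are never payable. Finally, $m$ enters only through~\eqref{eq:code}, or through~\eqref{eq:code2} and the linear balance equations. The dependence is affine in $\theta^m$, with $\theta=r^2$ or $\theta=1/2$ respectively.
\end{proof}

\section{Implications for Clearing and Bidding}\label{sec:implications}

A set is \emph{semialgebraic} if it is defined by a finite Boolean combination of polynomial inequalities. By the Tarski--Seidenberg theorem, quantifiers over real variables may also be used. Thus the least, the greatest or the unique solution of any finite piecewise rational clearing equation yields a semialgebraic criterion for default.

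\begin{corollary}\label{cor:equation}
Let $E\ge E_0$ and $2\le C^\#<E$. For the graph and fees of Theorem~\ref{thm:main}, no semialgebraic condition on the cash and the bid amounts characterizes the default of $\star$.
\end{corollary}
\begin{proof}
The networks lie on a line, at the parameter values $\theta^m$. A semialgebraic subset of a line is a finite union of points and intervals. So $\hcal$ would be finite or cofinite, and hence decidable.
\end{proof}

\begin{corollary}\label{cor:length}
Fix $C^\#\ge2$. Even with positive fees, it is undecidable whether the blockchain is finite. No computable function of the data bounds its length when it is finite.
\end{corollary}
\begin{proof}
The first claim is Proposition~\ref{prop:small}. Given such a bound, we could decide $\hcal$ by simulating one execution up to it.
\end{proof}

With positive fees, the shortfall of $\star$ is very small. The next result shows that this is unavoidable, because the terminal cash can then be approximated.

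\begin{proposition}\label{prop:approx}
Suppose that all fees are at least $f>0$, and let $S_i^t=(V_i-\sum_jR_{ij})^+$ after $t$ blocks. For any capacity and any execution, $\|V^\infty-S^t\|_1\le(1-f/E)^t\sum_ix_i$.
\end{proposition}
\begin{proof}
Let $\Psi_t=\sum_i\min\{V_i,\sum_jR_{ij}\}$, so that total cash is $\Psi_t+\sum_iS_i^t$. Each $S_i^t$ is nondecreasing in $t$. The next block earns at least $f\max_{(i,j)}\min\{V_i,R_{ij}\}\ge f\Psi_t/E$, and total cash falls by its revenue. Hence $\Psi_{t+1}\le(1-f/E)\Psi_t$. It follows that $S^t\uparrow V^\infty$, and that $\sum_i(V_i^\infty-S_i^t)\le\Psi_t$.
\end{proof}

Zero fees are natural in this model; they occur in the Pareto optimum of~\cite[Example 5.7]{ABF}. One zero fee is enough to put almost all of the money at stake.

\begin{corollary}\label{cor:approx}
Let $E\ge E_0$ and $2\le C^\#\le E-2$, and allow one obligation to be bid at fee zero. For no $\alpha<1/2$ is there an algorithm that always finds the terminal cash of a given bank to within $\alpha\sum_ix_i$. It is also undecidable whether the zero bid is a best response for a risk-neutral creditor. Both claims hold when that bank's terminal cash under the given bids is the same in all executions.
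\end{corollary}
\begin{proof}
In this range, the network in the proof of Theorem~\ref{thm:main} contains an added obligation that is never payable. Replace it by an isolated pair of banks. The debtor has cash $X$ and owes $X$ at fee zero, and the creditor has no cash. While the simulation runs, including this obligation strictly lowers the attainable revenue. So if $m\notin\hcal$, the creditor ends with $0$.

If $m\in\hcal$, the creditor ends with $X$. In the network of Section~\ref{sec:small}, the finiteness proof is unchanged, and clearing cannot stop while the new obligation is payable. In the network of Section~\ref{sec:large}, bank $\star$ has no cash just after $(Q,\star)$ is first skipped. Its two obligations leave $I$, so $|I|\le C^\#$, and Assumption~\ref{ass:full} gives $J=I$.

For large $X$ we have $X>2\alpha\sum_ix_i$, so an approximation would decide $\hcal$. By Lemma~\ref{lem:starve}, bidding the whole claim at a fee $f\in(0,1)$ yields $(1-f)X$. No bid yields more than $X$. Hence the zero bid is a best response exactly when $m\in\hcal$.
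\end{proof}

The constant $1/2$ is optimal, since the answer $\frac12\sum_ix_i$ attains it.

\section{Conclusion}\label{sec:conclusion}

We have shown that the capacity hypothesis behind the clearing equation of~\cite{ABF} is sharp. With room for every obligation, the outcome solves a piecewise linear equation. In sufficiently large networks, with one slot fewer or with any smaller capacity down to two, default is undecidable.

Three questions remain. First, we do not settle $C^\#=1$. There a bank can divide its cash only by extinguishing an obligation, whereas both of our constructions divide cash infinitely often. Second, our examples rely on exact calibration and on arbitrarily small payments. The reserve price suggested in~\cite{ABF} makes the blockchain finite and so restores decidability, and the complexity of that variant deserves study. Third, we take the bids as given. We do not know whether the Nash equilibria and Pareto optima whose existence is proved in~\cite{ABF} can be computed when $C^\#<E$.

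\end{document}
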